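# A Short Proof of Local Cubic Convergence of the Two-Phase-SQP Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Chakraborty and Panda that the two-phase-SQP (Sequential Quadratic Programming) method for equality-constrained optimization converges locally with cubic order. We assume that the constraint Jacobian has full row rank at the solution, that the second-order sufficient condition holds there, and that the Karush-Kuhn-Tucker map is three times differentiable there. The two phases are written as two evaluations of one map. A single estimate for this map keeps the iterates near the solution, shows that they converge, and gives the order.

**Keywords** Constrained optimization · Two-phase-SQP method · Trapezoidal Newton method · Cubic-order convergence

**Mathematics Subject Classification** 90C30 · 90C55 · 65H10

## 1 Introduction

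Sequential quadratic programming (SQP), which originates with Wilson [1], solves a constrained problem through a sequence of quadratic models. With equality constraints and exact Hessians, it is Newton's method for the Karush-Kuhn-Tucker (KKT) system. Under the usual rank, second-order and smoothness conditions, its local convergence is quadratic (see [2, 3]). Chakraborty and Panda [4] added a second quadratic subproblem to each iteration. Their main result [4, Theorem 4.1] is that the local order then rises to three when the KKT map is three times differentiable.

Their scheme is the trapezoidal variant of Newton's method applied to the KKT system. Multipoint methods of this kind go back to Traub [5]. The trapezoidal variant was studied by Weerakoon and Fernando [6] for one equation and by Frontini and Sormani [7] for systems. Several proofs of its order are available. The proof in [4] expands about the current iterate and substitutes the series for the Newton step into the series for the Jacobian, and a related method is treated in the same way in [8]. Graça and Lima [9, Proposition 3.1] show, in one variable, that the first two derivatives of the iteration function vanish at the root. Grau-Sánchez, Grau and Díaz-Barrero [10, Sect. 3.1] expand about the root, insert the error equation of Newton's method, and then expand the inverse of the averaged Jacobian. Each of these proofs follows the Newton step through the formula for the second phase.

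In this paper, the point at which the second Jacobian is evaluated is left free. The two phases then become instances of one map $\Phi(u,w)$. Under the assumptions in the abstract, a linear combination of three Taylor formulas gives

$$\|\Phi(u,w)-u^*\|\leqslant C\,\|u-u^*\|\left(\|w-u^*\|+\|u-u^*\|^2\right)$$

near the solution $u^*$. The theorem follows by applying this inequality twice.

The theorem and the individual tools are not new. Expansion about the root is used in [6, 10], and multiplying the error by the summed Jacobians is the step (4.3) of [4]. The cancellation below expresses the exactness of the trapezoidal rule for affine integrands, which motivates [6, 7]. Gaining one order by correcting a predictor is a classical idea, used recursively in [9]. Our contribution is to reduce the whole analysis to one two-point inequality.

Section 2 fixes the assumptions and recalls three elementary facts. Section 3 writes both phases in terms of $\Phi$, and Sect. 4 proves the theorem. A note on smoothness and the leading error term is given in Sect. 5. Two examples follow in Sect. 6, and Sect. 7 concludes.

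## 2 Background: KKT System and Quadratic Subproblems

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be twice Fréchet differentiable, and consider

$$(\mathrm{EP}):\quad \min f(x)\quad\text{s.t.}\quad h(x)=0 .$$

Write $u=(x,\lambda)$ and $\mathscr L(u)=f(x)-\lambda^{\mathrm T}h(x)$, and let $A(x)$ be the Jacobian of $h$. The KKT map and its derivative are

$$P(u)=\begin{bmatrix}\nabla f(x)-A(x)^{\mathrm T}\lambda\\ h(x)\end{bmatrix},\qquad P'(u)=\begin{bmatrix}\nabla^2_{xx}\mathscr L(u)&-A(x)^{\mathrm T}\\ A(x)&0\end{bmatrix}.$$

Fix a solution $u^*=(x^*,\lambda^*)$, so that $P(u^*)=0$. The standing assumptions of [4] are needed only at this point.

**Assumptions**

(A-1) $A(x^*)$ has rank $m$.

(A-2) $\nabla^2_{xx}\mathscr L(u^*)$ is positive definite on $\ker A(x^*)$.

Call a pair of matrices $(W,G)$ *regular* if $G\in\mathbb R^{m\times n}$ has rank $m$ and $W\in\mathbb R^{n\times n}$ is symmetric and positive definite on $\ker G$. We use three standard facts. The first two serve only to show that the subproblems can be solved.

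**(F-1)** (See [3, Chap. 16].) If $(W,G)$ is regular, then the matrix in

$$\begin{bmatrix}W&-G^{\mathrm T}\\ G&0\end{bmatrix}\begin{bmatrix}s\\ l\end{bmatrix}=-\begin{bmatrix}g\\ c\end{bmatrix}\tag{2.1}$$

is nonsingular. The solution of (2.1) consists of the unique minimizer $s$ of $g^{\mathrm T}s+\frac12s^{\mathrm T}Ws$ subject to $Gs+c=0$, and its multiplier $l$.

Indeed, a null vector $(z,\mu)$ satisfies $Gz=0$ and $z^{\mathrm T}Wz=(Gz)^{\mathrm T}\mu=0$. Hence $z=0$, and then $G^{\mathrm T}\mu=0$ gives $\mu=0$. Every feasible point other than $s$ is $s+z$ with $0\ne z\in\ker G$, and there the objective is larger by $\frac12z^{\mathrm T}Wz>0$.

**(F-2)** Regularity survives small perturbations of $(W,G)$ that keep $W$ symmetric.

Full row rank clearly survives. If definiteness did not, there would be pairs $(W_j,G_j)\to(W,G)$ and unit vectors $z_j\in\ker G_j$ with $z_j^{\mathrm T}W_jz_j\leqslant0$. A limit point of $\{z_j\}$ would contradict the regularity of $(W,G)$.

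**(F-3)** (Taylor's formula [11, Chap. 1, Sect. 5].) If a map $F$ is $p$ times Fréchet differentiable at $a$, then

$$F(a+e)=\sum_{j=0}^{p}\frac1{j!}F^{(j)}(a)(e,\dots,e)+o(\|e\|^p).$$

In particular, stopping the sum at $j=p-1$ leaves an error $O(\|e\|^p)$.

## 3 Two-Phase-SQP Technique as One Map

For two points $u=(x,\lambda)$ and $w=(y,\mu)$, put

$$W=\tfrac12\left(\nabla^2_{xx}\mathscr L(u)+\nabla^2_{xx}\mathscr L(w)\right),\qquad G=\tfrac12\left(A(x)+A(y)\right),$$

and consider

$$\begin{aligned}\mathrm{QP}(u,w):\quad &\min_{s\in\mathbb R^n}\ f(x)+\left(\nabla f(x)+(G-A(x))^{\mathrm T}\lambda\right)^{\mathrm T}s+\tfrac12s^{\mathrm T}Ws\\ &\ \text{s.t.}\ \ Gs+h(x)=0.\end{aligned}$$

When this problem has a unique minimizer $s$ with a unique multiplier $l$, define $\Phi(u,w)=(x+s,\,l)$.

The first subproblem $(\mathrm{QP}_k)$ of [4] is $\mathrm{QP}(u_k,u_k)$. If $v_k$ is the point it produces, the second subproblem $(\mathrm{QP}_k1)$ of [4] is $\mathrm{QP}(u_k,v_k)$. Without its stopping test, the algorithm of [4] is therefore the following.

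> **Algorithm 1: Two-Phase-SQP method**
>
> Choose $u_0=(x_0,\lambda_0)$. For $k=0,1,2,\dots$, set
> $$v_k=\Phi(u_k,u_k),\qquad u_{k+1}=\Phi(u_k,v_k).$$

Suppose that (A-1) and (A-2) hold and that $P'$ is continuous at $u^*$. By (F-2), the pair $(W,G)$ is regular for all $u,w$ near $u^*$, so $\Phi(u,w)$ is defined by (F-1). The matrix in (2.1) is then $\frac12[P'(u)+P'(w)]$. Subtracting its product with $(0,\lambda)$ from both sides of (2.1) gives

$$\tfrac12\left[P'(u)+P'(w)\right]\begin{bmatrix}s\\ l-\lambda\end{bmatrix}=-P(u).$$

Thus

$$\Phi(u,w)=u-2\left[P'(u)+P'(w)\right]^{-1}P(u).\tag{3.1}$$

The inverse in (3.1) is bounded for $u,w$ near $u^*$, because it tends to $\frac12P'(u^*)^{-1}$ as $u,w\to u^*$.

## 4 Convergence Analysis

**Theorem 4.1** *Suppose that $P(u^*)=0$, that (A-1) and (A-2) hold, and that $P$ is three times Fréchet differentiable at $u^*$. There are $r,K>0$ such that, whenever $\|u_0-u^*\|\leqslant r$, Algorithm 1 is well defined, $u_k\to u^*$, and*

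$$\|u_{k+1}-u^*\|\leqslant K\|u_k-u^*\|^3\qquad\text{for all }k\geqslant0.$$

*Proof* Put $J=P'(u^*)$, $H=P''(u^*)$, $e=u-u^*$ and $d=w-u^*$. Applying (F-3) at $u^*$ to $P'$ and to $P$ gives

$$\begin{aligned}P'(u)e&=Je+H(e,e)+O(\|e\|^3),\\ P'(w)e&=Je+O(\|d\|\,\|e\|),\\ 2P(u)&=2Je+H(e,e)+O(\|e\|^3).\end{aligned}\tag{4.1}$$

Add the first two lines and subtract the third. The terms in $J$ and $H$ cancel, so by (3.1),

$$\left[P'(u)+P'(w)\right]\left(\Phi(u,w)-u^*\right)=P'(u)e+P'(w)e-2P(u)=O\!\left(\|d\|\,\|e\|+\|e\|^3\right).\tag{4.2}$$

The matrix on the left has a bounded inverse. Hence there are $C,r>0$ such that, for all $u,w$ in the closed ball $U$ of radius $r$ about $u^*$, the point $\Phi(u,w)$ is defined and

$$\|\Phi(u,w)-u^*\|\leqslant C\|e\|\left(\|d\|+\|e\|^2\right).\tag{4.3}$$

Decrease $r$ so that $r\leqslant1$ and $4Cr\leqslant1$. The right side of (4.3) is then at most $\frac12\|e\|$. So $\Phi$ maps $U\times U$ into $U$, the algorithm is well defined for $u_0\in U$, and $\varepsilon_k=\|u_k-u^*\|$ is at least halved in every iteration.

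Finally, apply (4.3) with $u=u_k$, first for $w=u_k$ and then for $w=v_k$:

$$\|v_k-u^*\|\leqslant2C\varepsilon_k^2,\qquad \varepsilon_{k+1}\leqslant C\varepsilon_k\left(2C\varepsilon_k^2+\varepsilon_k^2\right)=C(2C+1)\,\varepsilon_k^3.\qquad\square$$

The argument differs from those in [4, 8–10] in the following respects.

- Newton's method is neither analyzed separately nor quoted. Its quadratic convergence is the case $w=u$ of (4.3).
- No series is substituted into another, no inverse is expanded, and the iteration map is not differentiated.
- No cubic coefficient is computed, and no fourth-order remainder appears.
- The inequality that gives the order also proves that the iterates stay in $U$ and converge.

## 5 A Note on Smoothness and the Leading Error Term

The remarks in this section are not needed for Theorem 4.1.

Assumptions (A-1) and (A-2) enter only through Sect. 3. If (3.1) is taken as the definition of $\Phi$, they may be replaced by the nonsingularity of $P'(u^*)$.

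The third derivative is used only to obtain (4.1). It is enough that $P$ be continuously differentiable near $u^*$ and that

$$P'(u^*+e)=J+H(e,\cdot)+O(\|e\|^2)$$

for some bilinear map $H$. The first two lines of (4.1) are then immediate, and the third follows from $P(u)=\int_0^1P'(u^*+te)e\,\mathrm dt$. In particular, the theorem holds if $P''$ is Lipschitz continuous near $u^*$.

Under the hypotheses of Theorem 4.1, the known leading error term (see [6, 10] and [4, (4.7)]) can also be read from (4.2). Let $T=P'''(u^*)$, and take $w=\Phi(u,u)$. Then

$$P'(u)d=P'(u)e-P(u)=\tfrac12H(e,e)+O(\|e\|^3),$$

so $d=\frac12J^{-1}H(e,e)+O(\|e\|^3)$. Keeping one more term in each line of (4.1), the middle expression in (4.2) becomes

$$H(d,e)+\left(\tfrac12-\tfrac13\right)T(e,e,e)+o(\|e\|^3).$$

Since $[P'(u)+P'(w)]^{-1}\to\frac12J^{-1}$, the errors $e_k=u_k-u^*$ satisfy

$$e_{k+1}=J^{-1}\left[\tfrac14H\!\left(J^{-1}H(e_k,e_k),\,e_k\right)+\tfrac1{12}T(e_k,e_k,e_k)\right]+o(\|e_k\|^3).$$

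## 6 Examples

In both examples $u^*=0$. The variables $x_2$ and $\lambda$ vanish after one iteration, so we follow only $t=x_1$.

*Example 6.1*

$$\min\ \tfrac12x_1^2+\tfrac13x_1^3\quad\text{s.t.}\quad x_2=0.$$

The hypotheses of Theorem 4.1 hold at the local minimizer $0$. For small $t$, the first phase gives $t^2/(1+2t)$ and the second gives $t^3/(1+3t+3t^2)$. Thus the exponent three cannot be increased in general.

*Example 6.2*

$$\min\ x_1^4\quad\text{s.t.}\quad x_2=0.$$

Here $P$ is smooth and (A-1) holds, but (A-2) fails. For $t\neq0$, the first phase gives $2t/3$ and the second gives $7t/13$. The convergence is only linear, so (A-2), which is a standing assumption in [4], cannot simply be omitted.

## 7 Conclusion

Both phases of the two-phase-SQP method evaluate the same map. Under (A-1), (A-2) and threefold differentiability of the KKT map at the solution, this map satisfies (4.3) near the solution. One application of that inequality gives quadratic accuracy for the first phase, and a second gives local cubic convergence of the primal-dual iterates.
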